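# Second-order regression models diffuse to the edge of stability at four parameters per datapoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala, Pedregosa and Pennington proposed that progressive sharpening and the edge of stability are generic to discrete training of high-dimensional non-linear models. They asked for the final deviation $2-\eta\lambda_{\max}$ in a random quadratic model with $D$ datapoints and $P$ parameters, at fixed $\alpha=D/P$. We answer this question for gradient descent with arbitrarily weak isotropic noise, started with small residuals. If $P\ge4D$, the curvature rises to $2/\eta$ and stays there, for every initially stable learning rate. For small learning rates this threshold is sharp. We compute the whole sharpening curve, and show that for $2D<P<4D$ it ends at the deviation $(2\sqrt\alpha-1)^2/(1-\sqrt\alpha)^2$. The cause is entropic: most stable minima lie at the edge. The same effect brings random models of degree $p$ to the edge when $P\ge p^2D$, and brings a class of networks of any depth and last-layer width $N$ to within $O(D/N)$ of it.

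## 1 Introduction

In the linearized regime of deep learning, the Neural Tangent Kernel (NTK) stays fixed (Jacot et al., 2018). Networks trained with a finite learning rate $\eta$ often behave differently. Their largest curvature eigenvalue $\lambda_{\max}$ rises (*progressive sharpening*) until it settles near $2/\eta$, the *edge of stability* or EOS (Cohen et al., 2021).

Agarwala et al. (2022) argued that neither effect needs a neural network. They proved EOS behavior in a tuned model with two parameters and observed it numerically in large random quadratic models. For the large models they computed two time derivatives of $\lambda_{\max}$ at initialization, and left the final value open. Later analyses mostly treat low-dimensional or decoupled models (Zhu et al., 2022; Chen et al., 2023), start near the edge (MacDonald et al., 2025), or assume that sharpening occurs (Damian et al., 2022; Liao et al., 2026; Triggiano, 2026). We know of no earlier proof that a random quadratic model reaches the edge when $D$ and $P$ are comparable. There the top eigenvalue sits at the end of a continuous spectrum, so theories built on an isolated eigenvalue do not apply.

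We study this regime for gradient descent (GD) with vanishing noise. An overparameterized model has a continuum of stable minima, and the zero-noise limit tells us which of them are selected over long times. As the initial value of $\eta\lambda_{\max}$ goes to zero, we show that the final deviation converges to

$$
\Delta(\alpha)=\begin{cases}0,&\alpha\le 1/4,\\[2pt] \left(\dfrac{2\sqrt\alpha-1}{1-\sqrt\alpha}\right)^{2},&1/4\le\alpha\le1/2,\\[6pt] 2,&1/2\le\alpha<1.\end{cases}\tag{1}
$$

For $\alpha\le1/4$, the deviation vanishes for every stable initial curvature. We then carry the mechanism over to higher order models and deep networks. The noise is essential to these results, and the final deviation of noiseless GD is not determined here.

## 2 Gradient descent with weak noise

### 2.1 Model definition

Let $z:\mathbb R^P\to\mathbb R^D$ be a smooth vector of residuals, with $D<P$ and loss $|z|^2/2$. Write $J$ for its Jacobian and $K=JJ^\top$ for the NTK, with eigenvalues $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_D$. We study

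$$
\theta_{n+1}=\theta_n-\eta J^\top z-\tfrac12\gamma\sigma^2\theta_n+\sigma g_n ,\tag{2}
$$

where the $g_n$ are independent standard Gaussian vectors. The learning rate stays fixed as $\sigma\to0$. The weight decay $\gamma\ge0$ is zero in Section 3.

Let $M=\{z=0\}$. On $M$ the NTK and the loss Hessian have the same nonzero eigenvalues. We call the model *regular* if:

- $K$ is invertible on $M$, so $M$ is a manifold;
- $\nabla_M\lambda_1\ne0$ wherever $\lambda_1=2/\eta$ is a simple eigenvalue;
- the set $Z\subset M$ where $\lambda_1=\lambda_2=2/\eta$ lies in countably many submanifolds of codimension at least $2$ in $M$.

Regularity holds almost surely in the models we consider.

### 2.2 Slow dynamics

As a heuristic warmup, take the loss $\lambda(u)x^2/2$ in two parameters $(u,x)$. The fast variable $x$ has variance $\sigma^2/[\eta\lambda(2-\eta\lambda)]$. The slow variable $u$ then has mean step

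$$
-\frac\eta2\lambda'\,\mathbb E[x^2]=\frac{\sigma^2}{2}\,\partial_u\log\sqrt{\frac{2-\eta\lambda}{\lambda}} .
$$

This suggests that the iterates diffuse along $M$ with stationary density

$$
\rho=e^{-\gamma|\theta|^2/2}\left(\frac{\det(2-\eta K)}{\det K}\right)^{1/2}.\tag{3}
$$

The calculation fails at the edge, where $x$ is no longer fast. Appendix B shows that the conclusion survives.

**Proposition 2.1.** *Suppose the model is regular and noiseless GD converges to a point $\theta_{\rm GD}\in M$ with $\eta\lambda_1<2$. Let $\mathcal C$ be the connected component of $\{\theta\in M:\eta\lambda_1<2\}$ containing it, and suppose $\int_{\mathcal C}\rho<\infty$. As $\sigma\to0$, the process $\theta_{\lfloor s/\sigma^2\rfloor}$ converges in law, locally uniformly in $s>0$, to the diffusion started at $\theta_{\rm GD}$ with generator*

$$
\mathcal A=\tfrac12\Delta_M+\tfrac12\nabla_M\log\rho\cdot\nabla_M ,
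$$

*reflected at $\eta\lambda_1=2$. This diffusion is reversible and ergodic for the probability measure $\pi\propto\rho\,d\mathrm{vol}$ on $\mathcal C$.*

The density vanishes at the edge, so in low dimension the edge is repulsive. The question is whether a large number of flat directions can overcome this repulsion.

## 3 Quadratic regression model

### 3.1 General model

The model of Agarwala et al. (2022) is

$$
z=y+G\theta+\tfrac12Q(\theta,\theta),\qquad J=G+Q(\theta,\cdot),
$$

started at $\theta=0$. The entries of $y$ and $G$ are independent centered Gaussians with variances $\sigma_z^2>0$ and $\sigma_J^2>0$. The $D$ slices of $Q$ are independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it.

We take $\sigma\to0$ first. We then take $P\to\infty$ with $D/P\to\alpha\in(0,1)$, holding fixed

$$
b=\eta P\sigma_J^2,\qquad \nu=\sigma_z/\sigma_J^2 .
$$

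Put $\lambda_\pm=(1\pm\sqrt\alpha)^2$. The initial value of $\eta\lambda_{\max}$ tends to $\Lambda_0=b\lambda_+$, and we assume $\Lambda_0<2$. Sending $b\to0$ at fixed $\nu$ means training the same model with a smaller learning rate.

We need noiseless GD to fit the data first.

**(H)** There is $c_0>0$ such that, with probability tending to one, GD converges to some $\theta_{\rm GD}\in M$ with $|\theta_{\rm GD}|^2\le\sigma_J^2/c_0$, $\ \eta\lambda_D\ge c_0b$ and $\eta\lambda_1\le2-c_0$.

Appendix C.1 proves (H) for $\nu\le\nu_0$. The constants $\nu_0$ and $c_0$ depend only on $\alpha$ and on an upper bound, below $2$, for $\Lambda_0$. The theorems below apply to any $\nu$ for which (H) holds, with $c_0$ fixed as $b$ varies.

Let $\Lambda(t)$ be the value of $\eta\lambda_{\max}$ along the limiting diffusion, where one unit of $t$ is $1/(\eta P^2\sigma^2)$ steps. Probabilities are over both the model and the noise.

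### 3.2 Progressive sharpening

At a fixed $\theta$, the spectrum of $\eta K$ is a Marchenko–Pastur law dilated by $r=b+\eta P|\theta|^2$. We will show that this holds for all bounded $r$ simultaneously. Let $\mu$ be the Marchenko–Pastur law on $[\lambda_-,\lambda_+]$, normalized to have mass $\alpha$, and define

$$
m(r)=\int\frac{rx}{2-rx}\,d\mu(x),\qquad\text{equivalently}\qquad r=\frac{2m}{(\alpha+m)(1+m)} .\tag{4}
$$

Heuristically, three effects move $r$. Diffusion in the $P-D$ flat directions increases it at rate $1-\alpha$. The two determinants in Equation 3 decrease it at rates $\alpha$ and $m(r)$. This leads to

$$
\frac{d\bar r}{dt}=(1-2\alpha)_+-m(\bar r),\qquad \bar r(0)=0 .\tag{5}
$$

A single eigenvalue feels an infinite repulsion from the edge. The continuous spectrum feels a finite one, since $m$ only increases to $\sqrt\alpha$ at $r=2/\lambda_+$. The time $t_*$ at which $\lambda_+\bar r$ reaches $2$ is therefore finite exactly when $1-2\alpha\ge\sqrt\alpha$, that is, when $\alpha\le1/4$.

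**Theorem 3.1.** *Assume (H), and let $\delta>0$ and $T<t_*$. There is $b_0>0$ such that for $b<b_0$, with probability tending to one,*

$$
\sup_{t\le T}|\Lambda(t)-\lambda_+\bar r(t)|\le\delta .
$$

*If $\alpha>1/4$, then $t_*=\infty$ and $b_0$ does not depend on $T$.*

The main work in the proof (Appendix C.3) is to show that no eigenvalue stays detached from the bulk.

### 3.3 Edge of stability regime

Equation 5 does not describe the dynamics after contact with the edge. For this we use an entropy estimate, which holds at every learning rate. Define

$$
r_b=\max\{r\in[b,2/\lambda_+]:(1-b/r)(\alpha+m(r))\le1-\alpha\}.
$$

**Theorem 3.2.** *Assume (H), and let $\delta>0$. There is a constant $A$, independent of $P$, such that with probability tending to one*

$$
\lambda_+r_b-\delta\le\Lambda(t)\le2
$$

*for all $t\in[0,P]$ outside a set of length at most $A$. Moreover $\pi(\eta\lambda_{\max}\le\lambda_+r_b-\delta)\to0$ in probability. The level $\lambda_+r_b$ equals $2$ whenever*

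$$
1/\alpha\ge(2-\Lambda_0/2)^2 .\tag{6}
$$

Condition 6 always holds if $P\ge4D$. At $P=2D$ it holds for $\Lambda_0\ge4-2\sqrt2\approx1.17$. The edge is reached in a rescaled time that does not grow with the dimension.

Together the two theorems give our main result.

**Theorem 3.3.** *Assume (H), and let $\delta>0$. If $\alpha>1/4$, assume also that $b$ is sufficiently small. There is a constant $A$ such that for every $T$, with probability tending to one,*

$$
|2-\Lambda(t)-\Delta(\alpha)|\le\delta
$$

*for all $t\in[0,T]$ outside a set of length at most $A$. Here $\Delta$ is given by Equation 1.*

For example, a model with $P=3D$ sharpens from $\eta\lambda_{\max}\approx0$ to $\eta\lambda_{\max}\approx1.866$.

### 3.4 Higher order terms

Choose units with $\eta=1$. Let the coordinates of $z$ be independent centered Gaussian polynomials with covariance $\xi(\theta\cdot\theta')/P$. Here $\xi$ is a fixed polynomial of degree $p\ge2$ with nonnegative coefficients, and $0<\lambda_+\xi'(0)<2$.

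**Theorem 3.4.** *If $\alpha\le1/p^2$ and $\xi(0)>0$ is sufficiently small given the other coefficients, the conclusions of Theorem 3.2 hold with $2$ in place of $\lambda_+r_b$.*

## 4 Connection to real world models

A network with a linear readout shares the property that $J$ is affine in a large block of parameters. This is enough for the same effect, with no randomness in the data or the architecture.

Let the outputs be $\Phi(w)a$, with labels $y$ and parameters $\theta=(w,a)$. The $D\times N$ matrix $\Phi(w)$ holds the activations of the last hidden layer, and $N>D$. That layer has trainable biases and an activation of slope at least $s_0>0$, such as a leaky softplus. The earlier layers are arbitrary. We assume that the network is analytic, that $\Phi$ has rank $D$ at some parameter value, and that $K$ has distinct eigenvalues at some parameter value.

**Theorem 4.1.** *Let $\gamma>0$. For almost every $y$ and almost every $\eta$, the model is regular and $\rho$ is integrable. Whenever GD converges to a zero-loss point with $\eta\lambda_{\max}<2$, the long-time law in Proposition 2.1 satisfies, for $0<\delta\le2$,*

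$$
\pi(\eta\lambda_{\max}\le2-\delta)\le\exp\left(D+\frac{\gamma}{\eta s_0^2}-\frac{\delta(N-D)}{17}\right).
$$

If $\gamma\le\eta s_0^2D$ and $N\ge2D$, the time-averaged deviation is therefore $O(D/N)$, with an absolute constant.

## 5 Discussion

### 5.1 Lessons learned

Random non-linear models reach the edge of stability without any tuning of $Q$ or $\eta$, provided that training is slightly noisy and there are enough parameters. The volume of the set of minima grows with the curvature, while instability opposes that growth with bounded force. The two balance at $P=4D$.

The mechanism relies on discrete steps. The factor $\det(2-\eta K)$ is absent in continuous time, and it determines both the threshold and the deviation.

### 5.2 Future work

The sharpening studied here takes order $\sigma^{-2}$ steps and follows the fitting of the data. The sharpening in the experiments of Agarwala et al. happens during the fit, and its final value at general $D/P$ remains open.

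Within our setting, three questions remain:

- prove (H) for all $\nu$ at small learning rates;
- find the exact deviation when Condition 6 fails and $b$ is not small, where Theorem 3.2 gives only an upper bound;
- take $P\to\infty$ before $\sigma\to0$.

## A Connection to other work

**Diffusion along minima.** Proposition 2.1 is a tool in the tradition of Katzenberger (1991), Li et al. (2021) and Shalova et al. (2024). The last two take $\eta\to0$, and Li et al. obtain the $\log\det K$ drift for isotropic noise. The finite-step variance in Section 2.2 appears in Liu et al. (2020). At the boundary we use the self-stabilization mechanism of Damian et al. (2022), in coordinates similar to those of MacDonald et al. (2025).

**Noise at the edge.** Liao et al. (2026) derive a noise-induced gap for an isolated eigenvalue, given a sharpening force and a closure assumption. Agarwala and Pennington (2024) study minibatch noise, which has a different stability threshold. Here the sharpening force is derived from the model, and the gap survives as the noise vanishes.

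**Random landscapes.** The quadratic model is one of the random systems of Montanari and Subag (2023). From that work and Subag (2021) we take the idea that concentration at speed $P^2$ controls spectra at all points at once. Lemma C.2 is an analogue of the eigenvalue equation for Wishart processes (Bru, 1991).

## B The weak noise limit

Replacing $z$ by $\sqrt\eta\,z$, we set $\eta=1$. The dimensions are fixed in this appendix.

### B.1 The limiting diffusion

By regularity, $\mathcal N=\overline{\mathcal C}\setminus Z$ is a connected manifold with boundary $\{\lambda_1=2\}$. Consider the diffusion associated with the closure of the form $\frac12\int|\nabla f|^2d\pi$ on $C_c^\infty(\mathcal N)$ (Fukushima et al., 2011).

The set $Z$ has zero capacity, because it has codimension at least $2$ and $\rho$ is locally bounded. A cutoff at $|\theta|\sim R$ has energy $O(R^{-2})$. Hence the constant $1$ lies in the form domain and has zero energy. The diffusion is therefore conservative, and connectedness makes it ergodic.

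Let $\mathcal D$ consist of the functions in $C_c^\infty(\mathcal N)$ with zero normal derivative on the boundary. Integration by parts shows that the diffusion solves the martingale problem for $(\mathcal A,\mathcal D)$ from almost every starting point. These statements extend to every interior starting point, since the elliptic diffusion killed outside a small ball has a density.

This martingale problem has a unique solution. By localization (Ethier and Kurtz, 1986, §4.6), it suffices to check uniqueness near the boundary. Use normal coordinates, with $u$ the distance to the boundary. Then $\rho$ is $u^{1/2}$ times a smooth positive function, and $Y=u^2$ obeys

$$
dY=(\tfrac32+2uh)\,ds+2\sqrt Y\,dB
$$

with $h$ bounded. Girsanov's theorem removes $h$ and leaves a squared Bessel equation, whose solution is unique. Given $u$, the other coordinates solve an equation with Lipschitz coefficients and independent noise.

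### B.2 One-step dynamics

Fix a compact set $\mathcal N_0\subset\mathcal N$ containing $\theta_{\rm GD}$, and a horizon of $T/\sigma^2$ steps. Let $w$ be the point of $M$ nearest to $\theta$. Stop the chain when $w$ leaves a small neighborhood of $\mathcal N_0$, or when $|z|$ exceeds a small constant.

We may start the chain at distance $o(1)$ from $\theta_{\rm GD}$, by discarding a slowly growing number of steps. We may also condition each $g_n$ on $|g_n|\le\ell=\log(1/\sigma)$. This changes the law of the trajectory by $o(1)$.

A prime denotes the result of one noiseless step. Matrices are evaluated at $w$. For smooth $f$ on $M$,

$$
z'=(I-K)z+O(|z|^2),\qquad f(w')-f(w)=-z^\top B_fz+O(|z|^3),\tag{7}
$$

where $B_f$ is the symmetric part of $(\partial_{\nabla f}J)J^\top K^{-1}$.

To see this, write $\theta-w=q=J^\top K^{-1}z+O(|z|^2)$. The step is $-J^\top z-(\partial_qJ)^\top z+O(|z|^3)$. Its first term is normal to $M$, and $(\partial_qJ)\nabla f=(\partial_{\nabla f}J)q$.

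For a unit eigenvector $e_i$ of $K$ we have

$$
e_i^\top B_fe_i=\frac{e_i^\top(\partial_{\nabla f}K)e_i}{2\lambda_i}.\tag{8}
$$

### B.3 Absence of catapults

**Lemma B.1.** *Along the stopped chain, $\max_n\big(|z_n|+(\lambda_1(w_n)-2)_+\big)\to0$ in probability.*

*Proof.* Put $d=2-\lambda_1(w)$. Where $d$ is small, $\lambda_1$ is simple, and we write $z=xe_1+v$ with $v\perp e_1$. Equations 7 and 8, with $\nabla\lambda_1\neq0$, give

$$
|x'|=(1-d)|x|+O(|z|^2),\qquad |v'|\le(1-c)|v|+O(|z|^2),\qquad d'-d\ge cx^2-C|v|^2 .
$$

For $a\in\{-1,2\}$ set $W_a=-d+a\varepsilon|x|+L|v|^2$. Choose $\varepsilon$ small, $L$ large, and then the stopping level for $|z|$ small. We obtain

$$
W_a'-W_a\le-c_1|z|^2-a\varepsilon d|x|,\qquad 8\varepsilon^2\le c_1 .\tag{9}
$$

Both functions are negative unless $d$ is small. Fix a small $\delta>0$. We claim that $W_{-1}\le\delta$ and $W_2\le5\delta$ throughout, with probability tending to one.

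Since $d\le L|v|^2-W_{-1}$, Equation 9 gives

$$
W_{-1}'\le(1-\varepsilon|x|)W_{-1}-c_1|z|^2/2 .
$$

The noise changes the means of the smooth terms by $O(\sigma^2)$. By symmetry, it raises the mean of $|x|$ by at least $(c\sigma-|x'|)_+-O(\sigma^2)$. Also $|x'|\le2|x|+C|z|^2$. So when $W_{-1}\ge\delta/2$, its mean increment is at most $-c_\delta\sigma$.

Next suppose $W_{-1}\le\delta$, so that $-d\le\delta+\varepsilon|x|$. Equation 9 gives $W_2'-W_2\le C\delta^2$. If in addition $W_2\ge4\delta$, then $\varepsilon|x|=(W_2-W_{-1})/3\ge\delta$. In that case $W_2'-W_2\le-c_1x^2/2$, and the mean increment is again at most $-c_\delta\sigma$.

Thus neither function can jump across its band, $[\delta/2,\delta]$ or $[4\delta,5\delta]$. Crossing a band in $k$ steps requires a martingale with increments $O(\sigma\ell)$ to gain $\delta/4+c_\delta\sigma k$. By Azuma's inequality this has probability at most $\exp(-c/(\sigma\ell^2))$. A union bound over starting and ending times proves the claim.

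The bound on $W_2$ gives $d\ge-5\delta$. It also gives $|z|^2\le7\delta/L$ whenever $d\le\delta$.

It remains to bound $z$ when $d>\delta$. We have

$$
|z'|^2-|z|^2=-z^\top K(2-K)z+h(w)x^3+O(|v||z|^2+|z|^4)
$$

for a smooth coefficient $h$. Let $E=|z|^2+hx^3/(1+(1-d)^3)$, with the cubic term smoothly cut off away from the boundary. The $x^3$ terms cancel, so for $d\ge0$,

$$
E'-E\le-cd|z|^2+C|z|^4 .
$$

These constants do not depend on $L$. For large $L$, the function $E$ therefore contracts by a factor $1-c\delta$ when $d>\delta$ and $E\le10\delta/L$. This absorbs the $O(\sigma\ell)$ noise. By induction $E\le10\delta/L$ throughout, and $\delta$ was arbitrary. ∎

### B.4 Proof of Proposition 2.1

By Lemma B.1 we may also stop the chain when $|z|$ or $\lambda_1-2$ exceeds any fixed small constant.

Let $f_0$ be smooth and equal to $\lambda_1$ near the boundary. On $\mathcal N$ the matrix $K(2-K)$ is positive semidefinite. Its only kernel is the direction $e_1$ on the boundary, and $B_{f_0}$ is positive on that direction. By compactness, $B_{f_0}+L'K(2-K)$ is uniformly positive definite along the stopped chain for large $L'$.

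The mean increment of $f_0(w)+L'|z|^2$ is then at most $-c|z|^2+C\sigma^2$. Hence $\mathbb E\sum_n|z_n|^2=O(1)$. With Lemma B.1, this gives $\sum_n|z_n|^3\to0$ in probability.

Now take $f\in\mathcal D$, extended smoothly across the boundary, and solve

$$
(I-K)A_f(I-K)-A_f=B_f .
$$

This linear system degenerates only on the boundary, in the $e_1e_1^\top$ component, where its coefficient is $-\lambda_1(2-\lambda_1)$. By Equation 8 the right side of that component is $\nabla f\cdot\nabla\lambda_1/(2\lambda_1)$, which also vanishes on the boundary. So $A_f$ is smooth.

The corrected test function $\psi=f(w)+z^\top A_fz$ satisfies $\psi'-\psi=O(|z|^3)$. On $M$, its Euclidean Laplacian satisfies

$$
\tfrac12\Delta\psi=\tfrac12\Delta_Mf+\operatorname{tr}(A_fK)=\tfrac12\Delta_Mf-\sum_i\frac{e_i^\top(\partial_{\nabla f}K)e_i}{2\lambda_i(2-\lambda_i)} .
$$

Adding the weight decay term $-\frac\gamma2\theta\cdot\nabla f$ gives exactly $\mathcal Af$. It follows that

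$$
f(w_n)-\sigma^2\sum_{k<n}\mathcal Af(w_k)
$$

is a martingale up to a uniformly small error. Its increments are $O(\sigma\ell)$ and have variance $O(\sigma^2)$.

Since $\mathcal D$ separates points, the stopped processes are tight. Every limit is continuous and solves the martingale problem until it leaves the relative interior of $\mathcal N_0$. Uniqueness identifies the limit. Conservativeness lets us increase $\mathcal N_0$ to $\mathcal N$. ∎

## C Quadratic regression model dynamics

### C.1 Rescaling and initial fit

Multiply $\theta$ by $\sqrt{\eta P}$ and $z$ by $\eta\sqrt P$. The learning rate becomes $1$, and $K$ is replaced by $\eta K$. The variances of $y$, $G$ and $Q$ become $\nu^2b^2/P$, $b/P$ and $1/P$. In these units $r=b+|\theta|^2$, and the generator in the time $t$ is $\mathcal A/P$.

For $v\in\mathbb R^P$, let $Q_v=Q(v,\cdot)$, a $D\times P$ matrix. For $u\in\mathbb R^D$, let $Q^u=\sum_ku_kQ^k$, where $Q^k$ is the $k$th slice. The standard net bound for Gaussian tensors gives, with probability tending to one,

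$$
\|Q_v\|\le C|v|,\qquad\|Q^u\|\le C|u|,\qquad\|G\|\le C\sqrt b,\qquad|y|\le\nu b .\tag{10}
$$

**Regularity.** For fixed $Q$ and $\theta$, the map $(y,G)\mapsto(z,J)$ is an affine bijection. Matrices whose top singular value is $\sqrt2$, with multiplicity $k$, form a submanifold of codimension $k(k+1)/2$. Sard's theorem and parametric transversality therefore give regularity almost surely.

**Proof of (H) for small $\nu$.** The spectrum of $GG^\top$ lies within $o(1)$ of $[b\lambda_-,b\lambda_+]$. On the ball $|\theta|\le\varepsilon\sqrt b$ we have $\|J-G\|\le C\varepsilon\sqrt b$. A GD step gives $z'=(I-\bar JJ^\top)z$, where $\bar J$ is the Jacobian averaged over the step. For small $\varepsilon$ this yields $|z'|\le(1-cb)|z|$ inside the ball.

The total path length is then at most $C\sqrt b\,|y|/b\le C\nu\sqrt b$. For small $\nu$ the path stays in the ball, and its limit satisfies (H).

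### C.2 Uniform spectral estimates

Write $\hat J=J/\sqrt r$ and $\hat K=K/r$, and let $\Pi$ project onto $\ker J$. By Equation 10, $\|\hat K\|\le C_*$ for a constant independent of $b$.

**Lemma C.1.** *Fix $b,R,\delta>0$ and $0<\varepsilon<\lambda_-$. With probability tending to one, the following hold uniformly over $|\theta|\le R$, $|u|=1$, $|v|\le R$, and any bounded family of Lipschitz functions $\varphi$.*

1. *The matrix $\hat K$ has $O(1)$ eigenvalues outside $[\lambda_--\delta,\lambda_++\delta]$, and $\frac1P\operatorname{tr}\varphi(\hat K)=\int\varphi\,d\mu+o(1)$.*
2. *$\frac1P\operatorname{tr}[\varphi(\hat K)Q_v\hat J^\top]=\frac{\theta\cdot v}{\sqrt r}\int x\varphi\,d\mu+o(1)$.*
3. *If $\hat K\succeq\varepsilon$, then $\frac1P\operatorname{tr}[\Pi Q^u]=o(1)$ and $\frac1P\operatorname{tr}[\Pi(Q^u)^2]=1-\alpha+o(1)$.*
4. *If $\hat K\succeq\varepsilon$, $v\perp\theta$ and $B=\hat JQ^u+Q_v$, then $\frac1P\operatorname{tr}[\varphi(\hat K)B\Pi B^\top]=(1-\alpha)\int(x+|v|^2)\varphi\,d\mu+o(1)$.*

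*Proof.* Replace $\Pi$ by $(I-\hat J^\top\hat J/\varepsilon)_+$, which equals it when $\hat K\succeq\varepsilon$.

Fix $\theta,u,v$. Rotate so that $u$ is the first data coordinate and $\theta,v$ lie in the first two parameter coordinates. Setting that row and those columns of $J$ and $Q_v$ to zero changes each normalized trace by $o(1)$.

The remaining entries of $(J,Q_v)$ are independent Gaussian pairs, with variances $r/P$ and $|v|^2/P$ and covariance $\theta\cdot v/P$. They are independent of $Q^u$. Conditioning on $J$ and applying the Marchenko–Pastur theorem gives the stated limits for the means.

A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So on matrices of bounded operator norm, each normalized trace is $C/\sqrt P$-Lipschitz in $(\hat J,Q_v,Q^u)$. Extend it to all matrices by first projecting onto that convex set. It is then a $C/P$-Lipschitz function of standard Gaussians, and a fixed deviation has probability at most $2e^{-cP^2}$.

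A net of fixed mesh for $(\theta,u,v,\varphi)$ has $e^{O(P)}$ points. A union bound handles the net, and Equation 10 handles the points between.

To count outliers, consider the Frobenius distance from $\hat J$ to the matrices whose singular values lie within $\delta'$ of $[\sqrt{\lambda_-},\sqrt{\lambda_+}]$. Its median is $O(1)$, since the extreme singular values of a Gaussian matrix converge to the ends of this interval. It exceeds its median by $s$ with probability at most $e^{-cs^2P}$. For a large constant $s$, this beats the size of a net of mesh $c\delta'$.

Mirsky's inequality then leaves $O(s^2/\delta'^2)$ singular values at distance more than $2\delta'$ from the interval. Weyl's inequality extends the count off the net, with $3\delta'$ in place of $2\delta'$. ∎

Part 1 gives $\lambda_1\ge\lambda_+r-o(1)$. Taking $R$ large, it follows that $\mathcal C\subset\{r\le2/\lambda_++o(1)\}$. In particular $|\theta|\le2$ on $\mathcal C$, and Proposition 2.1 applies.

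Now consider a region where $\hat K\succeq\varepsilon$ and $\lambda_1\le2-\delta_1$. The mean curvature vector of $M$ is

$$
H=\Delta_M\theta=-J^\top K^{-1}\big(\operatorname{tr}\Pi Q^k\big)_{k\le D}.
$$

We also have $\partial_v\log\rho=-\operatorname{tr}[(K^{-1}+(2-K)^{-1})Q_vJ^\top]$. Parts 3 and 2 therefore give, in Euclidean norm,

$$
\frac HP=o(1),\qquad\frac{\nabla_M\log\rho}P=-\frac{\alpha+m(r)}r\,\Pi\theta+o(1).\tag{11}
$$

In this region the diffusion is

$$
d\theta=\frac{\Pi\,d\mathcal B}{\sqrt P}-\left(\frac{\alpha+m(r)}{2r}\,\Pi\theta+o(1)\right)dt ,\tag{12}
$$

with $\mathcal B$ a Brownian motion in $\mathbb R^P$. The quadratic variation of $r$ is $O(1/P)$ per unit time, and its drift is

$$
\dot r=1-\alpha-(\alpha+m(r))\frac{|\Pi\theta|^2}r+o(1).\tag{13}
$$

The Stieltjes transform $S(x)=\int(x-s)^{-1}d\mu(s)$ solves $xS^2-(x+\alpha-1)S+\alpha=0$. Substituting $x=2/r$ and $m=xS-\alpha$ gives Equation 4. The same quadratic gives

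$$
\Gamma(x):=1-\alpha-x+2xS(x)=\mp\sqrt{(x-\lambda_-)(x-\lambda_+)},
$$

with the minus sign above the bulk and the plus sign below it.

### C.3 Proof of Theorem 3.1

In this subsection constants do not depend on $b$. The $o(1)$ and $O(1/P)$ terms are taken at fixed $b$. Put

$$
\beta=\frac{\sqrt b+|\theta-\Pi\theta|}{\sqrt r}\le2 .
$$

Equation 13 becomes $\dot r=1-2\alpha-m(r)+O(\beta^2)+o(1)$, where the $O(\beta^2)$ term is nonnegative. Let $(x_i,u_i)$ be the eigenpairs of $\hat K$.

**Lemma C.2.** *Let $h(x,r)$ be smooth and vanish for $x\in[\lambda_--2\delta,\lambda_++2\delta]$. In the region of Equation 12, $F=\sum_ih(x_i,r)$ has quadratic variation $O(1/P)$ per unit time, and drift*

$$
\sum_i\left[\partial_xh(x_i,r)\,\frac{(1-\alpha)\Gamma(x_i)+O(\beta\sqrt{x_i})}{r}+\partial_rh(x_i,r)\,\dot r\right]+o(1).
$$

*The constant in $O(\beta\sqrt{x_i})$ depends only on $\alpha$ and $\delta$.*

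*Proof.* Only $O(1)$ eigenvalues contribute to $F$. So $|\nabla F|=O(1)$, and the Itô corrections involving the martingale part of $r$ are $O(1/P)$.

Let $(e_a)$ be an orthonormal basis of $\ker J$. Up to $o(1)$ in operator norm, the drift of $K$ is

$$
\frac1P\sum_aQ_{e_a}Q_{e_a}^\top-\frac{\alpha+m}{2r}\left(Q_{\Pi\theta}J^\top+JQ_{\Pi\theta}^\top\right).
$$

We have $Q_{\Pi\theta}=J-G-Q_{\theta-\Pi\theta}=J+O(\beta\sqrt r)$. By part 3 of Lemma C.1, the diagonal entry of this drift along $u_i$ is

$$
1-\alpha-(\alpha+m)x_i+O(\beta\sqrt{x_i})+o(1).
$$

Subtract $x_i\dot r$ and divide by $r$. The first order contribution to the coefficient of $\partial_xh(x_i,r)$ is

$$
\frac{(1-\alpha)(1-x_i)+O(\beta\sqrt{x_i})}{r}+o(1).\tag{14}
$$

For the second order term, note that $(\partial_{e_a}K)u_i=\sqrt r\,B_ie_a$, where $B_i=\hat JQ^{u_i}+Q_{v_i}$ and $v_i=\hat J^\top u_i$. The formula for the second derivative of a trace gives

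$$
\frac1{2Pr}\sum_{i,j}\frac{\partial_xh(x_i,r)-\partial_xh(x_j,r)}{x_i-x_j}\;u_j^\top B_i\Pi B_i^\top u_j .
$$

Pairs with both eigenvalues outside $I_\delta=[\lambda_--\delta,\lambda_++\delta]$ contribute $O(1/P)$. By symmetry in $i$ and $j$, the rest equals

$$
\frac1r\sum_i\partial_xh(x_i,r)\,\frac1P\operatorname{tr}[\varphi_i(\hat K)B_i\Pi B_i^\top]+O(1/P).
$$

Here $\varphi_i$ is a Lipschitz extension of $s\mapsto1/(x_i-s)$ from $I_\delta$, bounded by $1/\delta$.

The vector $v_i$ has length $\sqrt{x_i}$ and is orthogonal to $\Pi\theta$. Its component along $\theta$ therefore has length at most $\sqrt{x_i}\,|\theta-\Pi\theta|/|\theta|\le C\beta\sqrt{x_i}$. The last inequality follows by treating $|\theta|^2\ge b$ and $|\theta|^2<b$ separately.

Remove this component and apply part 4 of Lemma C.1. The normalized trace becomes

$$
(1-\alpha)\big(2x_iS(x_i)-\alpha\big)+O(\beta\sqrt{x_i})+o(1).
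$$

Adding Equation 14 proves the lemma. ∎

Choose $\delta_1$ so that $\lambda_+\bar r\le2-2\delta_1$ on $[0,T]$. Stop the diffusion when $\lambda_1$ reaches $2-\delta_1$, or when $x_D$ falls to a level $\varepsilon_0$ chosen below. Up to that time, any $F\ge0$ in Lemma C.2 that starts at zero and has drift at most $o(1)$ stays $o(1)$ in probability.

**The bottom of the spectrum.** Apply the lemma with $\delta=\lambda_-/4$. Since $\Gamma(0)=1-\alpha$ and $\beta\le2$, the numerator in the drift is positive for $x_i\le2\varepsilon_0$, if $\varepsilon_0$ is a small constant. By (H) we can also arrange that $x_D\ge2\varepsilon_0$ initially.

Take $h\ge0$ nonincreasing in $x$ and vanishing exactly for $x\ge2\varepsilon_0$. Then $F=o(1)$, so $x_D$ does not reach $\varepsilon_0$.

On $M$ we have $J\theta=-2y-G\theta$, so $|J\theta|\le C\sqrt{br}$. Together with $K\succeq\varepsilon_0r$, this gives

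$$
|\theta-\Pi\theta|\le C\sqrt b,\qquad\beta\le C\sqrt{b/r}.\tag{15}
$$

**The top of the spectrum.** Fix a small $\delta$. By Equation 15 there is $L$ such that the numerator in the drift is at most $-c_\delta$ whenever $r\ge Lb$ and $x_i\ge\lambda_++2\delta$. Increase $L$ so that $r\le Lb$ initially. Define the moving barrier

$$
a(r)=\lambda_++2\delta+C_*(Lb/r)^{\kappa}.
$$

Take $h=h_0(x-a(r))$, with $h_0$ smooth, nondecreasing and vanishing exactly on $(-\infty,0]$. A term contributes only if $a(r)<x_i\le C_*$. This forces $r>Lb$ and $r|a'(r)|\le\kappa C_*$.

Since $\dot r$ is bounded, a small $\kappa>0$ makes every term in the drift nonpositive. Also $F=0$ initially. Hence $x_1\le a(r)+o(1)$, and

$$
\lambda_+r-o(1)\le\lambda_1\le\lambda_+r+C\delta+C_\delta b^{\kappa}+o(1).\tag{16}
$$

**The radius.** We now have $\dot r=1-2\alpha-m(r)+e+o(1)$ with $0\le e\le Cb/r$. Also $m'\ge\alpha/2$ and $r(0)\le Cb$.

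Up to $o(1)$, the drift of $r-\bar r$ is nonnegative when $r<\bar r$. It is negative when $r-\bar r>C'\sqrt b$, for a large constant $C'$. Therefore $|r-\bar r|\le C'\sqrt b+o(1)$.

Choose $\delta$ and then $b$ small. Equation 16 shows that the diffusion is not stopped before $T$, and gives the claimed bound. If $\alpha>1/4$, the same $\delta_1$ works for every $T$, and so does $b_0$. ∎

### C.4 Proof of Theorem 3.2

Constants may now depend on $b$. Put $n=P-D$.

**Small eigenvalues are rare.** The restriction of $J(\theta)$ to $\theta^\perp$ has independent Gaussian entries of variance at least $b/P$. A $k\times(k+j)$ standard Gaussian matrix $W$, with $j\ge4$, satisfies

$$
\Pr\left(\|W^+\|\ge\frac{e\sqrt{k+j}}{j+1}\,s\right)\le s^{-(j+1)}\qquad(s\ge1)
$$

(Halko et al., 2011, Proposition 10.4). Hence $\Pr(\lambda_D(\theta)<\varepsilon)\le(C\varepsilon)^{n/2}$.

The density of $y$ is at most $(CP)^{D/2}$, and the ball of radius $2$ has volume at most $(C/P)^{P/2}$. Integrate over $y$ with the coarea formula, using $\rho\le2^{D/2}/\sqrt{\det K}$. Markov's inequality then gives, for each fixed $\varepsilon$ and with probability tending to one,

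$$
\int_{\mathcal C\cap\{\lambda_D<\varepsilon\}}\rho\le C^P\varepsilon^{n/2}P^{-n/2}.\tag{17}
$$

The constant does not depend on $\varepsilon$. Taking $\varepsilon=2$ bounds the total mass.

By (H), Equation 10 and the implicit function theorem, a neighborhood $U\subset\mathcal C$ of $\theta_{\rm GD}$ is a graph of slope at most $1$ over a tangent ball of radius $c$. On $U$ the spectrum of $K$ stays away from $0$ and $2$.

In this chart $\rho\,d\mathrm{vol}$ has density $\omega=\det(2-K)^{1/2}/|\det J_\perp|$, where $J_\perp$ is the restriction of $J$ to the normal space at $\theta_{\rm GD}$. So $|\log\omega|$ and $|\nabla\log\omega|$ are at most $CP$. In particular $\int_U\rho\ge C^{-P}P^{-n/2}$, and

$$
\pi(\lambda_D<\varepsilon)\le C^P\varepsilon^{n/2}.\tag{18}
$$

**The initial law.** The Euclidean Nash inequality has constant $C/n$. Applying it to $f\sqrt\omega$ shows that, for $f$ supported in $U$,

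$$
\|f\|_2^{2+4/n}\le\frac Cn\left(\|\nabla f\|_2^2+P^2\|f\|_2^2\right)\|f\|_1^{4/n},
$$

with norms taken for $\rho\,d\mathrm{vol}$. By Nash's argument (Carlen et al., 1987, Theorem 2.1), the heat kernel of $\mathcal A$ killed outside $U$ is at most $(C/s)^{n/2}e^{CP^2s}$ at time $s$.

By Equation 12, $|\theta-\theta_{\rm GD}|^2$ has bounded drift and vanishing fluctuations in $U$. So the diffusion stays in $U$ up to a small fixed time $t_0$, with probability tending to one. Take $s=t_0/P$ and use the bound on the total mass. Apart from an event of vanishing probability, the law at time $t_0$ is at most $e^{C_1P}\pi$.

Using Equation 18, fix $\varepsilon$ so small that $e^{C_1P}\pi(\lambda_D<2\varepsilon)\le e^{-P}$. The time spent in $\{\lambda_D<2\varepsilon\}$ during $[t_0,P]$ then tends to zero in probability.

**An expanding vector field.** Let

$$
\Omega=\{\lambda_1\le\lambda_+r_b-\delta,\ \lambda_D\ge2\varepsilon\}.
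$$

Choose a cutoff $\chi$ equal to $1$ on $\Omega$ and supported in $\{\lambda_1\le\lambda_+r_b-\delta/2,\ \lambda_D\ge\varepsilon\}$. Its Lipschitz constant can be taken independent of $P$.

On the support of $\chi$ we have $r\le r_b-c$. The tangent field $X=\Pi\theta$ has $|X|^2\le r-b\le4$. By Equation 11, on that support,

$$
\frac{\operatorname{div}_M(\rho X)}\rho=n+\theta\cdot H+X\cdot\nabla\log\rho\ \ge\ P\left[1-\alpha-\Big(1-\frac br\Big)(\alpha+m(r))-o(1)\right]\ge cP .\tag{19}
$$

The last step uses that $(1-b/r)(\alpha+m(r))$ is strictly increasing.

Multiply by $(\chi f)^2$ and integrate by parts. This gives $cP\|\chi f\|\le4\|\nabla(\chi f)\|$ in $L^2(\pi)$. Squaring yields a Hardy-type inequality:

$$
c_2P\int_\Omega f^2\,d\pi-\frac1{2P}\int|\nabla f|^2\,d\pi\le\frac CP\int f^2\,d\pi .\tag{20}
$$

Taking $f=1$ gives $\pi(\Omega)\le C/P^2$. With Equation 18, this proves the statement about $\pi$.

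**Occupation time.** Equation 20 bounds the self-adjoint operator $\mathcal A/P+c_2P\,\mathbf 1_\Omega$ above by $C/P$. The Feynman–Kac formula gives

$$
\mathbb E_\pi\exp\left(c_2P\int_0^P\mathbf 1_\Omega(\theta_t)\,dt\right)\le e^{C}.
$$

For our diffusion, the probability of spending time $A'$ in $\Omega$ during $[t_0,P]$ is therefore at most $e^{C+C_1P-c_2A'P}+o(1)$. Take $A'>C_1/c_2$ and $A=A'+t_0+1$.

Finally, $r_b=2/\lambda_+$ exactly when $(1-\Lambda_0/2)(\alpha+\sqrt\alpha)\le1-\alpha$. Dividing by $1+\sqrt\alpha$ gives Condition 6. ∎

### C.5 Proofs of Theorems 3.3 and 3.4

For $\alpha\le1/4$, Theorem 3.3 follows from Theorem 3.2. For $\alpha>1/4$ we use Theorem 3.1 and the limit of Equation 5. If $\alpha\ge1/2$, then $\bar r\equiv0$. If $1/4<\alpha<1/2$, then $m(\bar r)\to1-2\alpha$, and Equation 4 gives

$$
2-\lambda_+\bar r(t)\to2-\frac{1-2\alpha}{(1-\sqrt\alpha)^2}=\Delta(\alpha).\qquad∎
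$$

For Theorem 3.4, put $q=|\theta|^2$ and $r=\xi'(q)$, and let $Q$ be the second derivative of $z$ at $\theta$. The net bound for Gaussian tensors bounds the first three derivatives of $z$ on any fixed ball. The constant and linear coefficients are still nondegenerate Gaussians, so regularity and the initial fit follow as in Appendix C.1.

In the proof of Lemma C.1, the entries of $J$ have variance $r/P$, and their covariance with those of $Q_v$ is now $\xi''(q)\,\theta\cdot v/P$. Part 1 and the first estimate of part 3 are unchanged. The right side of part 2 gains a factor $\xi''(q)$. Since $\xi'\to\infty$, the component $\mathcal C$ again lies in a fixed ball.

Appendix C.4 uses no other part of the lemma, and only Equation 19 changes. We have $q\xi''\le(p-1)\xi'$, and $m\le\sqrt\alpha-c$ where $\lambda_1\le2-\delta/2$. Up to $o(1)$, the bracket in Equation 19 becomes

$$
1-\alpha-\frac{q\xi''(q)}{\xi'(q)}(\alpha+m)\ \ge\ (1+\sqrt\alpha)(1-p\sqrt\alpha)+c\ \ge\ c .\qquad∎
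$$

## D Analysis of real models

### D.1 Regularity and integrability

By Sard's theorem, $K$ is invertible on $M$ for almost every $y$. By the coarea formula,

$$
\int dy\int_M\frac{e^{-\gamma|\theta|^2/2}}{\sqrt{\det K}}\,d\mathrm{vol}\le\int e^{-\gamma|\theta|^2/2}\,d\theta<\infty .
$$

So $\rho$ is integrable for almost every $y$.

By analyticity, the parameters where $\Phi$ has rank below $D$, or where $K$ has a repeated eigenvalue, form a null set. By the coarea formula again, they form a null subset of $M$ for almost every $y$.

For such $y$, stratify $M$ into countably many analytic submanifolds on which the eigenvalue multiplicities are constant. The function $\lambda_1$ is smooth on each stratum, and the strata with a repeated eigenvalue have positive codimension. For almost every $\eta$, Sard's theorem makes $2/\eta$ a regular value of $\lambda_1$ on all of them. This gives regularity.

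### D.2 Proof of Theorem 4.1

Where $\Phi$ has rank $D$,

$$
\frac{d\mathrm{vol}}{\sqrt{\det K}}=\frac{dw\,da}{\sqrt{\det\Phi\Phi^\top}},
$$

since both sides equal $\delta(z)\,d\theta$. Here $da$ is Lebesgue measure on the affine space $\{a:\Phi(w)a=y\}$, which has dimension $N-D$.

Condition on $w$. The Jacobian is affine in $a$, so the stable part of this affine space is convex and lies in a single component. The conditional density of $\pi$ on it is proportional to

$$
e^{-\gamma|a|^2/2}\prod_i(1-s_i^2)^{1/2},\qquad s_i=\sqrt{\eta\lambda_i/2}.
$$

The derivatives with respect to the last hidden biases give $\lambda_1\ge K_{11}\ge s_0^2|a|^2$. So on the stable set, the Gaussian factor lies between $e^{-\gamma/(\eta s_0^2)}$ and $1$.

Let $V$ be the part of the affine space where $\eta\lambda_1\le2-\delta$, so that $s_1\le1-\delta/4$ on $V$. If $V$ is nonempty, choose $a_*\in V$ and dilate $V$ about $a_*$ by the factor $1+\delta/16$.

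This changes $J(a)$ by $\frac\delta{16}(J(a)-J(a_*))$. Each $s_i$ therefore grows by at most $\delta/8\le(1-s_i)/2$. The image is still stable, and each factor $1-s_i^2$ keeps at least half its value.

The dilation multiplies volume by $(1+\delta/16)^{N-D}$. Since the image has conditional probability at most one,

$$
\pi(V\mid w)\le2^{D/2}\,e^{\gamma/(\eta s_0^2)}\,(1+\delta/16)^{-(N-D)} .
$$

Average over $w$, and use $\log(1+\delta/16)\ge\delta/17$ for $0\le\delta\le2$. ∎
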